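# The Price of Complementarity in Cost-Penalized Active Feature Acquisition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active Feature Acquisition (AFA) buys features one at a time in order to predict a label. Bingham (2026) expresses the optimality gap of cost-penalized greedy acquisition through a Lagrangian optimum $L(\lambda)$, and identifies complementarity between features as the obstacle to a guarantee. We determine what efficient policies can achieve when the features are independent, so that all of them are complements. Let $D$ bound the total influence of the features on the label. A myopic rule comes within $\varepsilon$ of the error of every adaptive policy at $O(D/\varepsilon)$ times its cost. Our central result is that this is optimal up to a logarithm: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time policy needs a factor $\Omega\big((D/\varepsilon)/\log(D/\varepsilon)\big)$. For $d$ uniform bits we rule out the factors $D^{1-\delta}$ and $2^{(\log d)^{1-\delta}}$, unless NP has randomized quasi-polynomial algorithms. The exponent in the priced-query theorem of Blanc, Lange and Tan (2021) is therefore optimal, even when the label is given as an explicit circuit. For the same class of instances the non-adaptive Lagrangian is solvable in polynomial time, while the adaptive one admits no informative efficient certificate.

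**Keywords:** active feature acquisition, Lagrangian relaxation, priced information, total influence, hardness of approximation

## 1 Introduction

A clinician orders a test for two reasons. It may bear on the diagnosis, and it may show which test to order next. Set functions such as $\mathcal A\mapsto I(Y;X_{\mathcal A})$ capture only the first reason.

Bingham (2026) studies EIG-Cost, which acquires the feature maximizing $\mathrm{EIG}(j\mid x_{\mathcal S})-\lambda c_j$. That paper bounds its shortfall by a budget-slack term plus a greedy gap $\Delta_\lambda$. It measures $\Delta_\lambda$ on small instances by searching over feature sets. It also shows, using two examples with independent features, that complementarity defeats the classical submodular analysis.

Three questions remain. Does any efficient policy have a good guarantee under complementarity? Can $\Delta_\lambda$ be certified on large instances? Does the submodularity ratio control it? We answer all three for independent features.

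**Contributions.**

1. **The optimal cost overhead** (Theorem 9, the central result). The best polynomial-time overhead is $D/\varepsilon$, up to one logarithmic factor. For uniform bits, no efficient policy has an overhead even polylogarithmic in the number of features.
2. **A separation between the two Lagrangians** (Proposition 1 and Corollary 10). The best feature set can be found exactly. It is hard to tell whether the best policy has penalized value near $0$ or near $H(Y)$.
3. **The submodularity ratio does not help** (Proposition 11). The hardness persists when this ratio is arbitrarily close to $1$.

**Scope of the guarantees.** The lower bounds are the new results, and they rest on standard complexity assumptions. Propositions 1 and 2 adapt known arguments. The lower bounds hold with unit costs and a deterministic, explicitly given label, so they also apply to any more general model. The upper bound requires independence.

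**Paper organization.** Section 2 discusses earlier work, Section 3 defines the problem, and Section 4 states the myopic rule. Section 5 contains the analysis. Sections 6 and 7 give limitations and conclusions. Two proofs are deferred to Appendix A.

## 2 Related Work

**Active feature acquisition.** Guarantees for greedy information gain typically assume that features are independent given the label (Krause and Guestrin, 2005; Chen et al., 2015). The submodularity ratio (Das and Kempe, 2011) weakens this requirement for non-adaptive selection. Norcliffe et al. (2025) propose sensitivity scores to detect jointly informative features.

**Priced query strategies.** The closest work is by Blanc, Lange and Tan (2021). For a Boolean function $f$ of uniform bits, they use the inequality of O'Donnell et al. (2005) to obtain error $O(\varepsilon)$ at cost $\mathrm{opt}\cdot\mathrm{Inf}(f)/\varepsilon^2$. They show that their analysis is nearly tight for their own strategy. They also show that a better black-box strategy would give a faster proper learner for decision trees, and they propose exploiting a representation of $f$ to do better.

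A faster learner has since been found (Blanc, Lange, Qiao and Tan, 2021), which removes that evidence of optimality. Theorem 9 gives a lower bound for all efficient strategies, including those that inspect a circuit for $f$.

**Hardness of decision-tree optimization.** Koch, Strassle and Tan (2023, 2024) prove hardness and superconstant inapproximability for decision-tree learning, using specially constructed non-product distributions. Allen et al. (2017) prove hardness for zero-error evaluation under product distributions. Our instances use the uniform distribution and permit constant error, so the difficulty cannot be placed in correlations or on rare inputs.

**Techniques.** We start from the constraint-satisfaction theorem of Chan (2016). Covering constraints by lists of values, and amplifying such gaps by composition, are familiar from minimum monotone satisfying assignment (Alekhnovich et al., 2001; Dinur and Safra, 2004). Hirahara (2022) combines that problem with secret sharing. Our gadget is a secret-shared variant of the tribes function of Ben-Or and Linial (1985). Its composition uses a simulation in the style of Ben-David and Kothari (2018) and the direct-product property of decision trees with separate budgets (Shaltiel, 2003).

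## 3 Problem Formulation

**Definition (instance).** The features $X_1,\dots,X_d$ are independent and have costs $c_j>0$. A feature may be a panel of several bits that are revealed together. The label $Y$ takes finitely many values and has conditional law $f(x)=p(\cdot\mid x)$. An algorithm can sample the features and evaluate $f$. In the lower bounds, the features are uniform bit strings and a given circuit computes $Y$.

**Definition (policies and optima).** A policy $\pi$ acquires features adaptively and may randomize. Its transcript $H^\pi$ includes its random seed. Write $V(\pi)=I(Y;H^\pi)$, let $C(\pi)$ be its expected cost, and let $\mathrm{err}(\pi)$ be the Bayes error given $H^\pi$. Following Bingham (2026), put

$$L(\lambda)=\sup_\pi\,[V(\pi)-\lambda C(\pi)].$$

The gap $\Delta_\lambda$ is $L(\lambda)$ minus the penalized value of EIG-Cost. The largest values of $V$ under an almost-sure budget and an expected budget $B$ are $V_B^{\rm hard}$ and $V_B^{\rm exp}$.

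**Definition (influence).** Let $X^{(j)}$ be $X$ with feature $j$ resampled. For $j\notin\mathcal S$, set

$$\mathrm{Inf}_j(x_{\mathcal S})=\mathbb E\big[\mathrm{TV}\big(f(X),f(X^{(j)})\big)\,\big|\,X_{\mathcal S}=x_{\mathcal S}\big],\qquad \mathrm{Inf}(f)=\sum_j\mathrm{Inf}_j(x_\emptyset).$$

For a deterministic label, $\mathrm{Inf}_j$ is the probability that resampling feature $j$ changes the label. A parity of $k$ bits has total influence $k/2$.

**Definition (overhead).** An algorithm receives an instance and a budget $B$, acquires features of a random case, and predicts its label. It has *overhead $\alpha$ at accuracy $\varepsilon$* if its expected cost is at most $\alpha B$ and its error is at most

$$\inf_{C(\pi)\le B}\mathrm{err}(\pi)+\varepsilon.$$

It is *efficient* if it runs in randomized time polynomial in the instance size, $1/\varepsilon$ and $B/\min_jc_j$.

## 4 The Influence-Cost Algorithm

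The following rule replaces information gain in EIG-Cost by influence. It is a penalized form of the strategy of Blanc, Lange and Tan (2021).

> **Algorithm 1 (Influence-Cost, penalty $\lambda$).** Start with $\mathcal S=\emptyset$.
>
> 1. For each $j\notin\mathcal S$, compute by sampling an estimate $\widehat{\mathrm{Inf}}_j$ within $\lambda c_j/4$ of $\mathrm{Inf}_j(x_{\mathcal S})$.
> 2. If some score $\widehat{\mathrm{Inf}}_j-\frac34\lambda c_j$ is positive, acquire a feature with the largest score and return to step 1.
> 3. Otherwise stop and predict from $p(\cdot\mid x_{\mathcal S})$.

## 5 Theoretical Analysis

Sections 5.1 and 5.2 establish what is tractable. Sections 5.3 and 5.4 construct and analyze the hard instances. Sections 5.5 and 5.6 derive the optimal overhead and the consequences for certificates.

### 5.1 The Non-Adaptive Lagrangian Is Tractable

**Proposition 1.** For independent features, $I(Y;X_{\mathcal A})-\lambda\sum_{j\in\mathcal A}c_j$ can be maximized over $\mathcal A$ in polynomial time, given an oracle for its values.

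*Proof.* For $j\notin\mathcal A$, independence gives $I(Y;X_j\mid X_{\mathcal A})=I(X_j;Y,X_{\mathcal A})$, which is nondecreasing in $\mathcal A$. The objective is therefore supermodular. Maximizing it is submodular minimization, which takes polynomial time (Grötschel, Lovász and Schrijver, 1981). ∎

Blais et al. (2019) use the same principle for set influences, with sampled oracle values.

### 5.2 An Upper Bound Against Every Adaptive Policy

**Proposition 2.** Let $\pi$ be Algorithm 1, with estimates as accurate as step 1 requires. Then $C(\pi)\le2\,\mathrm{Inf}(f)/\lambda$, and every policy $\pi'$ satisfies

$$\mathrm{err}(\pi)\le\mathrm{err}(\pi')+\lambda C(\pi').$$

The same holds for the Bayes risk of any loss with values in $[0,1]$.

*Proof.* Let $\Phi=\sum_{j\notin\mathcal S}\mathrm{Inf}_j(x_{\mathcal S})$. Acquiring $i$ removes a term of size at least $\lambda c_i/2$ and preserves every other term in expectation. Since $\Phi$ starts at $\mathrm{Inf}(f)$ and stays nonnegative, the cost bound follows.

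For the error we use the hybrid argument of O'Donnell et al. (2005). Condition throughout on the terminal observation $x_{\mathcal S}$ of $\pi$. There, $\mathrm{Inf}_j(x_{\mathcal S})\le\lambda c_j$ for all $j\notin\mathcal S$.

Run $\pi'$ on the same case, and let $j_1,\dots,j_T$ be its acquisitions outside $\mathcal S$. Let $X^i$ be $X$ with coordinates $j_1,\dots,j_i$ replaced by those of an independent copy. Given the seed of $\pi'$ and its first $i$ outcomes, $X^i$ has the original law of $X$.

Consequently $\mathbb E[f(X^T)\mid H^{\pi'}]=p(\cdot\mid x_{\mathcal S})$. Also, given the seed and the first $i-1$ outcomes, $(X^{i-1},X^i)$ has the law of $(X,X^{(j_i)})$. Convexity and the triangle inequality give

$$\mathbb E\,\mathrm{TV}\big(p(\cdot\mid x_{\mathcal S},H^{\pi'}),\,p(\cdot\mid x_{\mathcal S})\big)\le\mathbb E\sum_{i\le T}\mathrm{Inf}_{j_i}(x_{\mathcal S})\le\lambda\,\mathbb E\sum_{i\le T}c_{j_i}.$$

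Average over $x_{\mathcal S}$. Bayes risk is $1$-Lipschitz in total variation, and observing both transcripts is at least as good as observing $H^{\pi'}$. ∎

### 5.3 The Hard Instances

Fix $0<\eta\le1/200$ and a prime $q>128$, and put

$$k=\lceil2\log_2q\rceil+4,\qquad t=2\ln(2/\eta).$$

**Theorem 3 (gap theorem).** There is a randomized reduction with the following properties. Given a 3-CNF formula of size $m$ and an integer $h\ge1$, it runs in time $m^{O(h)}$. It outputs a budget $B$ and a circuit computing a balanced binary label from $m^{\Theta(h)}$ unit-cost features. Each feature is a uniform string of $\nu\le h\,m^{O(1)}$ bits.

The total influence is at most $(5tkq)^h$. It is at most $\nu(5tkq)^h$ if each bit is treated as a feature. With $\alpha=(q/128)^h$, the following holds with probability at least $0.9$.

* If the formula is satisfiable, some policy determines $Y$ exactly and has $C(\pi)\le B$.
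* If it is unsatisfiable, every policy satisfies
$$V(\pi)\le\omega H(Y),\qquad \mathrm{err}(\pi)\ge\frac{1-\omega}{2},\qquad\text{where }\omega=\eta+\frac{C(\pi)}{\alpha B}.$$

The label will depend on a few random *winning* constraints, which a policy must locate. A constraint wins only if all of its tests pass, so any one test usually rules it out. The tests of a constraint are thus substitutes for deciding what to buy next, although the features are complements for prediction. Choosing tests that share features will encode a constraint-satisfaction problem.

**The covering problem.** Consider $n$ variables over $\mathbb F_q$ and $R$ constraints. Each constraint involves $k$ distinct variables and has exactly $q^2$ accepting assignments. Call the $N=qn$ variable–value pairs *items*.

A *test* is a constraint together with one of its accepting assignments, so it involves $k$ items. A constraint involves all $kq$ items of its variables. A set of items *covers* a constraint if it contains all $k$ items of one of that constraint's tests.

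**Lemma 4.** A randomized polynomial-time reduction maps a 3-CNF formula of size $m$ to such a system, with $R=8N$ and with $N$ larger than $m$ and than any prescribed constant. With probability at least $0.9$:

* if the formula is satisfiable, some assignment violates at most $n/k$ constraints;
* otherwise, every set of at most $N/16$ items covers at most $R/2$ constraints.

*Proof.* See Appendix A.1. ∎

Below, the *satisfiable case* and the *unsatisfiable case* refer to these two outcomes.

**One level.** Let $b=\lceil\log_2R\rceil$, and let $p$ be the least multiple of $2^{-b}$ with $Rp^{q^2}\ge t$. As $R\to\infty$ we have $p=(1+o(1))(t/R)^{1/q^2}$. We may therefore take $N$ large enough that

$$t\le Rp^{q^2}\le2t,\qquad Rp\,kq\le n,\qquad 2^{-N/32}\le\eta/2.\tag{1}$$

Number the items $1,\dots,N$. Item $j$ carries a string $y_j=(z_j,w_j)$. The *payload* $z_j$ has $r$ bits, where $r$ is a parameter. The string $w_j$ has a separate $b$-bit slot for every test, so its length is $s=Rq^2b$.

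To evaluate a test, take the XOR of its slots in its $k$ items. The test *passes* if the result, read as an integer, is less than $p2^b$. A constraint *wins* if all $q^2$ of its tests pass. Under uniform inputs, the tests pass independently with probability $p$.

Let $\mathcal P(w)$ consist of item $1$ and all items involved in winning constraints. Define

$$g_r(y_1,\dots,y_N)=\bigoplus_{j\in\mathcal P(w)}z_j.$$

By (1),

$$2\,\mathbb E|\mathcal P|\le2+4tkq\le5tkq.\tag{2}$$

**Several levels.** We define $F_{h,r}$ on $N^h$ features of $r+hs$ bits each. Let $F_{0,r}$ be the identity on one feature. For $h\ge1$, split the features into $N$ equal blocks and put

$$y_j=F_{h-1,r+s}(\text{block }j),\qquad F_{h,r}=g_r(y_1,\dots,y_N).$$

Define the *active set* $\mathcal A$ recursively. At depth $0$ it is the single feature. At depth $h$ it is $\bigcup_{j\in\mathcal P(w)}\mathcal A_j$, where $\mathcal A_j$ is the active set of block $j$. Induction on $h$ gives:

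> **(★)** The set $\mathcal A$ depends only on the last $hs$ bits of each feature, and it always contains the first feature. The value of $F_{h,r}$ is the XOR of the first $r$ bits of the active features.

In particular, adding a fixed string to the first $r$ bits of the first feature adds that string to the output. So $F_{h,r}$ is uniform, and $y_1,\dots,y_N$ are independent and uniform.

### 5.4 Influence, Completeness and Soundness

**Lemma 5 (influence).** The total influence of $F_{h,r}$ is at most $(5tkq)^h$ over features, and at most $(r+hs)(5tkq)^h$ over bits.

*Proof.* Resample one feature, or one bit, in block $j$, changing $y_j$ to $y_j'$. By (★), the law of $(y_j,y_j')$ is invariant under adding a common string. Hence each of $y_j$ and $y_j'$ is independent of the event $\{y_j\ne y_j'\}$.

Suppose $j\notin\mathcal P(w)\cup\mathcal P(w')$. Then no constraint involving $j$ wins before or after the change, and all other constraints keep their status. The output is therefore unchanged.

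It follows that the output changes with probability at most $2\Pr(j\in\mathcal P)\Pr(y_j\ne y_j')$. Sum over all features or bits, apply (2), and induct. At depth $0$, the totals are at most $1$ and the length of the feature, respectively. ∎

**Lemma 6 (completeness).** In the satisfiable case, some policy computes $F_{h,r}$ exactly with at most $(4N/q)^h$ expected acquisitions.

*Proof.* First evaluate $g_r$. Read item $1$, the $n$ items of the good assignment, and the items of one test of each violated constraint. This takes at most $2n+1$ reads and evaluates one designated test of every constraint.

Whenever a designated test passes, read all $kq$ items of its constraint. By (1), this takes at most $n$ further reads in expectation. The set $\mathcal P$ and all its payloads are now known, after at most $4n=4N/q$ expected reads.

For $F_{h,r}$, implement each read of $y_j$ recursively. The decision to read $y_j$ depends only on the other blocks, and the cost of doing so depends only on block $j$. Expected costs therefore multiply. ∎

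**Lemma 7 (soundness, one level).** In the unsatisfiable case, an adaptive procedure that reads at most $N/16$ of the strings $y_j$ reads all of $\mathcal P$ with probability at most $\eta/2$.

*Proof.* Condition on the transcript. The unread strings remain independent and uniform, and at least $R/2$ constraints are not covered by the items read.

Every test of an uncovered constraint has an unread slot, and distinct tests use distinct slots. The uncovered constraints therefore win independently, each with probability $p^{q^2}\ge t/R$. If one wins, $\mathcal P$ contains an unread item. The probability that none wins is at most $e^{-t/2}=\eta/2$. ∎

The next lemma shows that this probability does not accumulate across levels.

**Lemma 8 (soundness).** Let $\tau_h=(N/32)^h$. In the unsatisfiable case, a policy that always makes fewer than $\tau_h$ acquisitions acquires the whole active set of $F_{h,r}$ with probability at most $\eta$.

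*Proof.* We induct on $h$, for all $r$ at once. When $h=0$, the policy acquires nothing.

Let $h\ge1$. Call block $j$ *completed* once all of $\mathcal A_j$ has been acquired. Call it *lucky* if this happens after fewer than $\tau_{h-1}$ acquisitions in that block.

*Step 1: few blocks are completed.* Given the current history within block $j$, let $\phi_j$ be the largest conditional probability, over all continuations in that block, that it is lucky. Initially $\phi_j\le\eta$, by induction.

Unacquired features remain independent and uniform given the full transcript. So an acquisition in block $j$ does not increase $\phi_j$ in conditional expectation, and it leaves the other $\phi_i$ unchanged. For any fixed set $J$ of blocks, $\prod_{j\in J}\phi_j$ is therefore a supermartingale.

At termination the blocks are conditionally independent, and this product bounds the conditional probability that all blocks in $J$ are lucky. That event consequently has probability at most $\eta^{|J|}$. With $u=\lceil N/32\rceil$,

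$$\Pr(\text{at least }u\text{ lucky blocks})\le\binom Nu\eta^u\le(32e\eta)^u\le2^{-N/32}\le\eta/2.$$

Fewer than $\tau_h/\tau_{h-1}=N/32$ blocks receive $\tau_{h-1}$ or more acquisitions. Thus at most $N/16$ blocks are completed, except with probability $\eta/2$.

*Step 2: an incomplete block hides its output.* Condition on the last $(h-1)s$ bits of every feature. By (★), this fixes all the sets $\mathcal A_j$ and leaves the $y_j$ independent and uniform. Given also $y_1,\dots,y_N$, the first $r+s$ bits of the features are uniform subject to one condition per block: their XOR over $\mathcal A_j$ equals $y_j$.

We can therefore simulate the policy exactly, as follows. Sample the last $(h-1)s$ bits of all features privately. Answer each request with fresh uniform values for the first $r+s$ bits, unless the request completes a block $j$. In that case, read $y_j$ and return the value forced by the XOR condition.

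This is an adaptive procedure on $y_1,\dots,y_N$, and it reads precisely the outputs of the completed blocks.

*Step 3: conclusion.* If the policy acquires all of $\mathcal A$, the simulation reads all of $\mathcal P$. Apply Lemma 7 to the simulation stopped after $\lfloor N/16\rfloor$ reads. The probability of acquiring all of $\mathcal A$ while completing at most $N/16$ blocks is then at most $\eta/2$. Adding the bound from Step 1 gives $\eta$. ∎

*Proof of Theorem 3.* Take $Y=F_{h,1}$, $\nu=1+hs$ and $B=(4N/q)^h$. Then $\tau_h=\alpha B$, and the circuit has size $m^{O(h)}$. Lemmas 5 and 6 give the influence bounds and the satisfiable case.

In the unsatisfiable case, Markov's inequality shows that a policy makes $\tau_h$ or more acquisitions with probability at most $C(\pi)/\tau_h$. Applying Lemma 8 to its truncation, it acquires all of $\mathcal A$ with probability at most $\omega$.

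Now reveal the last $hs$ bits of every feature in addition to the transcript. By (★), $Y$ is still uniform whenever some active feature is unacquired. Hence $H(Y\mid H^\pi)\ge(1-\omega)H(Y)$ and $\mathrm{err}(\pi)\ge(1-\omega)/2$. ∎

### 5.5 The Optimal Overhead

**Theorem 9 (the price of complementarity).** There are absolute constants $c,\rho_0>0$ such that the following hold for independent features.

**(a)** On instances with $\mathrm{Inf}(f)\le D$ and arbitrary costs, an efficient algorithm has overhead $O(D/\varepsilon)$ at accuracy $\varepsilon$.

**(b)** Fix $D$ and $\varepsilon\le1/3$ with $\rho=D/\varepsilon\ge\rho_0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm has overhead $c\rho/\log\rho$ at accuracy $\varepsilon$ on these instances.

**(c)** Let the features be $d$ uniform bits, and fix $0<\delta<1$. Unless NP has randomized quasi-polynomial algorithms, no efficient algorithm at accuracy $1/3$ has overhead

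$$O\big(1+\mathrm{Inf}(f)^{1-\delta}\big)\qquad\text{or}\qquad2^{(\log d)^{1-\delta}}.$$

Under the randomized Exponential Time Hypothesis, none has overhead $d^{c/\log\log d}$.

Parts (b) and (c) hold for binary labels and unit costs, even under the promise that expected cost $B$ suffices for zero error.

*Proof.* **(a)** Apply Proposition 2 with $\lambda=\varepsilon/(2B)$. This gives cost at most $4DB/\varepsilon$ and excess error at most $\varepsilon/2$. By Hoeffding's inequality, polynomially many samples make all influence estimates accurate with exponentially small failure probability. They also give a final prediction within $\varepsilon/4$ of the Bayes error.

For the lower bounds, use Theorem 3 with $\eta=1/200$. In the unsatisfiable case, no policy has both error at most $0.39$ and cost at most $\alpha B/5$. The error and cost of an algorithm can be estimated by running it on sampled cases. It therefore suffices to show that the supposed algorithm gives, in the satisfiable case,

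$$\text{error at most }1/3\quad\text{and}\quad\text{cost at most }\alpha B/10.\tag{3}$$

**(b)** Take $h=1$, and let $\beta\le1$ be a power of two with $3\varepsilon\le\beta<6\varepsilon$. Add a feature that acts as a gate and is open with probability $\beta$. The new label is $Y$ when the gate is open, and $0$ otherwise.

The total influence is at most $\beta(5tkq+2)$. By Bertrand's postulate, this is at most $D$ for some prime $q=\Theta(\rho/\log\rho)$.

In the satisfiable case, zero error is attainable at cost $1+\beta B\le2\beta B$, for large $N$. Give this budget to an algorithm with overhead $\alpha'$. Conditional on an open gate, its error is at most $\varepsilon/\beta\le1/3$ and its cost is at most $2\alpha'B$. This is (3) whenever $\alpha'\le q/2560$.

**(c)** Treat each bit as a feature and use the budget $\nu B$. A policy that buys bits can be simulated at no greater cost by one that buys whole features. So (3) holds for any overhead up to $\alpha/(10\nu)$.

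Choose a constant $q$ with $q/128\ge2(5tkq)^{1-\delta}$. For $h\ge(\log m)^2$ and large $m$,

$$\frac{\alpha}{10\nu}\ge\frac{2^h}{10\nu^2}\max\{1,\mathrm{Inf}(f)^{1-\delta}\}\ge2^{h/2}\max\{1,\mathrm{Inf}(f)^{1-\delta}\}.$$

Moreover, $\log d=\Theta(h\log m)$. Take $h=\lceil(\log m)^a\rceil$, where $a\ge2$ satisfies $(a+1)(1-\delta)<a$. The reduction then runs in quasi-polynomial time and excludes both displayed overheads.

Finally, take $\delta=1/2$ and $h=\lceil m^{1/4}\rceil$. A formula on $v$ variables has size $O(v^3\log v)$, so the reduction runs in time $2^{o(v)}$. For this choice, $2^{h/2}=d^{\Omega(1/\log\log d)}$. ∎

**Remark (Gaussian features).** Replacing each bit by the sign of a standard normal variable changes neither the influences nor what a policy can learn. Part (c) therefore also holds for independent Gaussian features.

### 5.6 Consequences for the Lagrangian Certificate

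**Corollary 10.** Fix $0<\eta\le1/200$ and $M\ge1$. For independent unit-cost features and a balanced binary label, the following are NP-hard under randomized reductions:

1. distinguishing $L(\lambda)\ge(1-\eta)H(Y)$ from $L(\lambda/M)\le\eta H(Y)$;
2. distinguishing $V^{\rm hard}_{B'}\ge(1-\eta)H(Y)$ from $V^{\rm exp}_{MB'}\le2\eta H(Y)$.

*Proof.* Use Theorem 3 with $h=1$ and $\alpha\ge M/\eta^2$. Put $\lambda=\eta H(Y)/B$ and $B'=B/\eta$.

In the satisfiable case, the exact policy has penalized value at least $(1-\eta)H(Y)$. Truncating it at cost $B'$ leaves $Y$ undetermined with probability at most $\eta$.

In the unsatisfiable case, both bounds follow from $V(\pi)\le\big(\eta+C(\pi)/(\alpha B)\big)H(Y)$. ∎

So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every efficiently computable upper bound on $V_B^{\rm hard}$ is nearly $H(Y)$ on some instances whose true value is nearly zero.

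Recall that the submodularity ratio is the largest $\gamma\le1$ such that, for all disjoint feature sets $\mathcal S$ and $\mathcal R$,

$$\sum_{j\in\mathcal R}I(Y;X_j\mid X_{\mathcal S})\ge\gamma\,I(Y;X_{\mathcal R}\mid X_{\mathcal S}).$$

**Proposition 11.** Fix $0<\eta\le1/200$, and allow the label to be a bit string. For independent unit-cost features with $\gamma\ge1-2\eta$, it is NP-hard under randomized reductions to distinguish $\Delta_\lambda\ge(1-3\eta)H(Y)$ from $\Delta_\lambda\le3\eta H(Y)$.

*Proof.* See Appendix A.2. ∎

**Remark (the structural bound).** Bingham (2026) states that $\Delta_\lambda\le e^{-\gamma}I(Y;X_{[d]})$ for equal costs, with an argument that compares greedy selection to fixed sets. The satisfiable instances of Proposition 11 show, unconditionally, that this inequality fails when $L(\lambda)$ ranges over adaptive policies.

## 6 Discussion

**Sets and policies.** Searching over feature sets gives a lower bound on $L(\lambda)$, whereas a certificate needs an upper bound. For independent features, the first task takes polynomial time and the second is intractable. A small gap against the best set is thus compatible with nearly the largest possible gap against the best policy.

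**Limitations.** A logarithmic factor separates Theorem 9(a) from 9(b). Part (b) uses features with large alphabets. For single bits, part (c) determines the exponent of the influence but leaves room for subpolynomial savings. The lower bounds are worst-case statements and do not predict performance on a particular clinical dataset.

**Future directions.**

* Decide whether overhead $O(D/\log D)$ is attainable at constant accuracy.
* Prove an inapproximability factor polynomial in the number of features.
* Identify natural classes of labels whose adaptive Lagrangian can be certified.

## 7 Conclusion

With independent features, complementarity makes the non-adaptive Lagrangian easy to optimize. Adaptivity removes this advantage, because features can substitute for one another in deciding what to acquire next. The resulting price of efficient computation is the total influence of the label divided by the tolerated error, up to a logarithm, and a myopic cost-penalized rule attains it.

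## Appendix A: Proofs

### A.1 Proof of Lemma 4

We use the following result.

> **Theorem (Chan, 2016).** Fix $k\ge3$, a finite abelian group $G$, and a proper subgroup $\mathcal C\le G^k$ whose uniform distribution has uniform, pairwise independent coordinates. Consider $k$-partite instances in which each constraint requires its $k$ variables to lie in a specified coset of $\mathcal C$. For every $\zeta>0$, it is NP-hard to distinguish instances of value at least $1-\zeta$ from instances of value at most $|\mathcal C|/|G|^k+\zeta$.

Here the value is the largest fraction of constraints that one assignment satisfies. As usual, constraint weights can be replaced by polynomial multiplicities, with an arbitrarily small change in value.

Take $G=\mathbb F_q$ and $\mathcal C=\{(a+ia')_{i=1}^k:a,a'\in\mathbb F_q\}$. Since $k\le q$, this subgroup is pairwise independent, and it has $q^2$ elements. Set $\zeta=\min\{q^{2-k},1/(80kq)\}$. Repeat the constraint list as needed to make it long enough.

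**Sampling.** Replace each variable by as many copies as it has occurrences. Let $n$ be the total number of copies and $N=qn$. To draw a constraint, choose an original constraint uniformly, and then choose a uniform copy of each of its variables independently. Every copy is used with probability $k/n$. Output $R=8N$ independent draws.

**Satisfiable case.** Give each copy the value of its original variable. The expected number of violated constraints is at most $\zeta R\le n/(10k)$. Markov's inequality gives the claim.

**Unsatisfiable case.** Fix a set of at most $N/16$ items. It assigns a list of values to each copy. The expected sum of the $k$ list sizes in a drawn constraint is at most $kq/16$. With probability at least $7/8$, this sum is at most $kq/2$; call such a draw *light*. By the AM–GM inequality, the product of the list sizes in a light draw is at most $(q/2)^k$.

Assign the original variables independently, by choosing a uniform copy and then a uniform value from its list. Use an arbitrary value if the list is empty. The expected value of this assignment is at least

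$$\Pr(\text{a draw is light and covered})\cdot(q/2)^{-k},$$

and it is at most $2q^{2-k}$. A draw is therefore light and covered with probability at most $2q^2/2^k\le1/8$. So it is covered with probability at most $1/4$.

By Hoeffding's inequality, more than half of the $R$ draws are covered with probability at most $e^{-R/8}=e^{-N}$. A union bound over at most $2^N$ sets gives failure probability $(2/e)^N\le0.1$. ∎

### A.2 Proof of Proposition 11

We measure information in bits. Take $h=1$ and $q\ge128/\eta$. Let $r$ be the least integer with $2^r\ge N/\eta$, and put $\mu=\lceil r/\eta\rceil$ and $\ell=2^r\mu$.

Use $a=F_{1,r}(X)$ as a uniform address. Add $2^r$ new features $U_i$, each a uniform string of $\ell$ bits. Append an independent uniform $\mu$-bit string $Q_j$ to each of the $N$ old features. Define

$$Y=(U_a,Q_1,\dots,Q_N).$$

Then $\ell\le H(Y)=\ell+N\mu\le(1+\eta)\ell$.

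**Submodularity ratio.** Every feature set $\mathcal S$ satisfies $I(Y;X_{\mathcal S},a)=\mu|\mathcal S|$. Indeed, an old feature contributes its string $Q_j$, and a new feature contributes $\ell$ bits with probability $2^{-r}$. Since $H(a)=r$,

$$\mu|\mathcal S|-r\le I(Y;X_{\mathcal S})\le\mu|\mathcal S|.$$

Each marginal gain is thus at least $\mu-r$, and the gain of a nonempty set $\mathcal R$ is at most $(\mu+r)|\mathcal R|$. Hence $\gamma\ge(\mu-r)/(\mu+r)\ge1-2\eta$.

**The greedy policy.** Put $B=4N/q$ and $\lambda=\eta\ell/B$. Since $\lambda>\mu$, EIG-Cost acquires nothing, and $\Delta_\lambda=L(\lambda)$.

**Satisfiable case.** Compute $a$ by Lemma 6 and acquire $U_a$. This gives

$$L(\lambda)\ge\ell-\lambda(B+1)\ge(1-2\eta)\ell\ge(1-3\eta)H(Y).$$

**Unsatisfiable case.** A policy makes $\tau_1$ or more acquisitions with probability at most $C(\pi)/\tau_1$. Before that point, it acquires the whole active set with probability at most $\eta$. This follows from Lemma 8, with the added strings treated as private randomness.

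While an active feature remains unacquired, (★) shows that each request hits $U_a$ with probability at most $2^{-r}$. Since $\tau_12^{-r}\le\eta$, the policy acquires $U_a$ with probability at most $2\eta+C(\pi)/\tau_1$.

Given the transcript and all old features, $U_a$ is uniform unless it was acquired. Therefore

$$V(\pi)\le N\mu+\ell\big(2\eta+C(\pi)/\tau_1\big)\le3\eta\ell+\lambda C(\pi),$$

where the last step uses $\eta\tau_1/B=\eta q/128\ge1$. Thus $L(\lambda)\le3\eta H(Y)$. ∎
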